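# Sharp growth exponents for the ergodicity of the zigzag process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierkens, Roberts and Zitt gave growth conditions on a potential $U$ under which the zigzag process without refreshment is ergodic, or exponentially ergodic. We find the optimal exponents in these conditions. We consider $C^3$ potentials on $\mathbb R^d$, $d\ge2$, that tend to infinity, have a nondegenerate local minimum and make $e^{-U}$ integrable.

Ergodicity from every starting point holds if $U(x)-(d-2)\ln|x|\to\infty$, and for $d\geq 3$ the constant $d-2$ cannot be lowered. Exponential ergodicity holds if, outside a ball, $|\nabla U|$ is bounded away from zero and $\|\operatorname{Hess}U\|\le\kappa|\nabla U|^2$ with $\kappa<1/(d-1)$. It can fail, together with the central limit theorem, when $\kappa$ is larger by an absolute constant factor. For convex potentials that grow at least like $|x|^\alpha$, $1\le\alpha\le2$, and satisfy a mild gradient bound, we prove the rate $\exp(-ct^{\alpha/2})$. For $\alpha<2$ the exponent $\alpha/2$ is optimal.

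## 1. Introduction

### 1.1. Motivation

The zigzag process is a piecewise deterministic Markov process used to sample from a density proportional to $e^{-U}$ on $\mathbb R^d$. One of its attractions is that the velocity need not be refreshed. This was justified by Bierkens, Roberts and Zitt [7]. For a $C^3$ potential with a nondegenerate local minimum, they prove convergence in total variation from every starting point if
$$U(x)\ge c\ln|x|-c'\quad\text{for some }c>d, \tag{1}$$
and exponential convergence if, as $|x|\to\infty$,
$$|\nabla U|\to\infty,\qquad \|\operatorname{Hess}U\|=o(|\nabla U|),\qquad |\nabla U|=o(U). \tag{2}$$
Condition (1) comes from an induction on the dimension, and (2) from a particular Lyapunov function. We ask how much of each condition the process needs.

Condition (2) is still the one quoted in the recent survey [4]. The closest improvement we know is due to Vasdekis and Roberts [14, Corollary 3.1]. They allow bounded gradients, relax the last part of (2), and replace its middle part by
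$$|\partial_i\partial_jU|=o\big(|\nabla U|\,(1+|\partial_jU|)\ln(2+|\partial_jU|)\big).$$
Where $\partial_jU=0$, this is again linear in $|\nabla U|$. Andrieu, Durmus, Nüsken and Roussel [2] obtain exponential convergence in $L^2$ from a bound on $\Delta U$ that is quadratic in $|\nabla U|$. They require a positive refreshment rate and a Hessian that is bounded below. In dimension one no Hessian condition is needed [6].

On the negative side, heavy tails prevent exponential ergodicity [14, Theorem 2.1]; see [1] for subgeometric upper bounds in that case. The ridge example of [7] shows that the process can escape to infinity when $U$ does not tend to infinity.

We show that the critical constant in (1) is $d-2$, and that the critical power of $|\nabla U|$ in the Hessian bound is $2$. We also show that convexity cannot replace the Hessian bound in (2). There are smooth log-concave targets on which the zigzag process is not exponentially ergodic for any bounded refreshment rate. By contrast, the Langevin diffusion has a spectral gap for every log-concave target [8].

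### 1.2. Preliminaries

Throughout, $d\ge2$, $E=\mathbb R^d\times\{-1,1\}^d$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may change from line to line.

Let $F_i$ change the sign of $\theta_i$, and put $\Delta_if(x,\theta)=f(x,F_i\theta)-f(x,\theta)$. The zigzag process $Z_t=(X_t,\Theta_t)$ is the right-continuous Markov process on $E$ with generator
$$Lf=\theta\cdot\nabla f+\sum_i\lambda_i\Delta_if,\qquad \lambda_i(x,\theta)=(\theta_i\partial_iU(x))_++\gamma_i(x,\theta).$$
The *excess rates* $\gamma_i\ge0$ are continuous, and $\gamma_i$ does not depend on $\theta_i$. The process is *canonical* if $\gamma\equiv0$. We call the excess rates *moderate* if $\gamma_i\le C(1+|\nabla U|)$. With $\lambda_i^*(x,\theta)=\lambda_i(x,F_i\theta)$ we have
$$\lambda_i-\lambda_i^*=\theta_i\partial_iU,\qquad r_i:=\lambda_i+\lambda_i^*=|\partial_iU|+2\gamma_i. \tag{3}$$

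We call $U$ *regular* if it is $C^3$, tends to infinity, has a nondegenerate local minimum, and $\int e^{-U}<\infty$. The invariant probability $\pi$ is then the product of the density $\overline\pi\propto e^{-U}$ and the uniform law on velocities. We also write $\pi$ for its marginal on $\mathbb R^d$, and set
$$\mathrm{TV}_z(t)=\sup_A|\mathbb P_z(Z_t\in A)-\pi(A)|.$$
This quantity is nonincreasing in $t$. The process is *ergodic* if $\mathrm{TV}_z(t)\to0$ for every $z\in E$.

We use three known facts about the process with a regular potential.

**(F1)** The process is irreducible and aperiodic, and compact sets are petite. If $\mathbb P_z(|X_t|\to\infty)=0$ for all $z$, it is positive Harris recurrent and ergodic [7, Proposition 2, Theorems 4 and 5].

**(F2)** If $\mathbb P_z(|X_t|\to\infty)>0$, then with positive $\mathbb P_z$-probability two components of the velocity never switch [7, Lemma 10].

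**(F3)** Suppose all the conclusions of (F1) hold. Let $K$ be a closed ball, $\tau_K=\inf\{t\ge1:X_t\in K\}$ and $0<\nu\le1$. If $\mathbb E_z\exp(c\tau_K^\nu)$ is locally bounded in $z$, then $\mathrm{TV}_z(t)\le M(z)\exp(-c't^\nu)$ for a finite function $M$ and some $c'>0$. This is [9, Theorems 5.2 and 6.2] for $\nu=1$ and [10, Theorem 1] for $\nu<1$.

### 1.3. What can go wrong in the tails

We describe three mechanisms informally. The rigorous constructions are in Section 3.

**Example 1 (A rising floor).** While the last two velocity components do not switch, the other $d-2$ coordinates move in a time-dependent potential. The two frozen components are forced to switch only when this potential rises at the current position. Its bottom must rise, since $U\to\infty$. But if it grows slightly more slowly than $\ln|y|$ in each free coordinate $y$, the process is rarely near the bottom, and it may escape.

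**Example 2 (A funnel).** For $U=a\ln|x|$, the ratio $\|\operatorname{Hess}U\|/|\nabla U|^2$ equals $1/a$. The equilibrium flux through the sphere of radius $r$ is of order $r^{d-1-a}$. So for $a<d-1$, a funnel of this shape drains slowly through a small opening at its apex. The difficulty is to enclose the funnel without creating critical points or violating the Hessian bound.

**Example 3 (A sharpening valley).** A convex potential of height $R^\alpha$ at distance $R$ can have there a V-shaped valley whose sides have slope $K$ almost as large as $R^\alpha$. Motion along a narrow valley is diffusive, as shown for Gaussian targets in [5]. Here the drift is of order $R^{\alpha-1}/K$, which is close to $1/R$. A region of mass $\exp(-R^\alpha)$ therefore takes time close to $R^2$ to fill.

### 1.4. Main results

Where $\nabla U$ does not vanish near infinity, put
$$\kappa(U)=\limsup_{|x|\to\infty}\frac{\|\operatorname{Hess}U(x)\|}{|\nabla U(x)|^2}.$$

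**Growth Condition A.** $U(x)-(d-2)\ln|x|\to\infty$ as $|x|\to\infty$.

**Growth Condition B.** $\liminf_{|x|\to\infty}|\nabla U(x)|>0$ and $\kappa(U)<1/(d-1)$.

**Growth Condition C($\alpha$).** $U$ is convex, $U(x)\ge c|x|^\alpha-C$, and $|\nabla U|\le Ce^{\mu U}$ for some $\mu\in(0,1)$.

**Theorem 1 (Ergodicity).**

(a) *If $U$ is regular and satisfies Growth Condition A, the process is ergodic for any excess rates.*

(b) *For each $d\ge3$ there is a smooth regular potential with*
$$U(x)\ge(d-2)\ln|x|-C(\ln|x|)^{2/3}\quad\text{for large }|x|,$$
*whose canonical process satisfies $\sup_z\mathbb P_z(|X_t|\to\infty)=1$. This process is not ergodic.*

**Theorem 2 (Exponential ergodicity).**

(a) *Let $U$ be regular and satisfy Growth Condition B, and let the excess rates be moderate. Then there are $c>0$ and a finite function $M$ with $\mathrm{TV}_z(t)\le M(z)e^{-ct}$ for all $z$ and $t$.*

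(b) *For each $\nu>0$ there is a constant $C_\nu$ with the following property. In every dimension $d\ge2$ there is a smooth regular potential with a single critical point and*
$$U(x)\ge|x|^2,\qquad|\nabla U|\to\infty,\qquad\kappa(U)\le C_\nu/(d-1),$$
*such that, for any excess rates,*
$$\limsup_{t\to\infty}t^\nu\,\mathrm{TV}_z(t)=\infty\quad\text{for }\pi\text{-almost every }z.$$
*Moreover, for some bounded continuous $g$, the variables $T^{-1/2}\int_0^T(g(X_s)-\pi(g))\,ds$, $T\ge1$, are not tight under $\mathbb P_\pi$.*

**Theorem 3 (Convex potentials).**

(a) *Let $1\le\alpha\le2$. Let $U$ be regular and satisfy Growth Condition C($\alpha$), and let the excess rates be moderate. Then there are $c>0$ and a finite function $M$ with $\mathrm{TV}_z(t)\le M(z)\exp(-ct^{\alpha/2})$ for all $z$ and $t$.*

(b) *Let $1\le\alpha<2$, $\nu>\alpha/2$ and $d\ge2$. There is a smooth potential with everywhere positive definite Hessian and*
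$$U(x)\ge c|x|^\alpha,\qquad|\nabla U|\to\infty,\qquad|\nabla U|=o(U),$$
*such that, for any bounded excess rates and $\pi$-almost every $z$, we have $\mathrm{TV}_z(t)\ge\exp(-t^\nu)$ for all large $t$.*

**Remark 1.** Consider $U=x_1^2+x_2^2+x_1^2x_2^2$ on $\mathbb R^2$, a standard example on which random walk Metropolis is not geometrically ergodic [11]. It violates the Hessian conditions of [2], [7] and [14]. However,
$$\|\operatorname{Hess}U\|\le2+2|x|^2+4|x_1x_2|,\qquad|\nabla U|^2\ge4|x|^2+16x_1^2x_2^2.$$
So $\kappa(U)\le1/2$ and Theorem 2(a) applies.

**Remark 2.** Two finer questions remain open. We locate the critical value of $\kappa(U)$ only between $1/(d-1)$ and $C_1/(d-1)$. For $d\geq3$, we do not identify the critical lower-order term in Theorem 1.

### 1.5. Strategy

The upper bounds are proved in Section 2 without a pointwise Lyapunov function. One ingredient is a bound on the transition density that holds for every potential. It gives Theorem 1(a), and it transfers estimates from the stationary process to any starting point.

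The other ingredient is an $L^2$ estimate with a velocity-dependent weight. The use of such weights follows [3] and is related to hypocoercivity [2]. The subexponential case uses the truncation familiar from weak Poincaré inequalities [12]. Here the weight is chosen so that each error term is either of lower order or absorbed by a component that switches.

Section 3 constructs the three examples and ends with the proofs of the main results.

## 2. Recurrence

In this section $U$ is regular.

### 2.1. A density bound

Start the process from $z=(x,\theta)$. Let $\sigma_i$ be the first switching time of component $i$, and put
$$S_t=\{i:\sigma_i\le t\},\qquad W_t=\prod_{i\in S_t}\lambda_i(Z_{\sigma_i-}).$$
Almost surely $0<W_t<\infty$. On the event $\{S_t=S\}$, the position lies in the cube
$$Q_S(t)=\{y:\ |y_i-x_i|\le t\text{ for }i\in S,\quad y_j=x_j+t\theta_j\text{ for }j\notin S\}.$$
We equip this cube with its $|S|$-dimensional Lebesgue measure $dy_S$, which is a unit mass if $S=\emptyset$.

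**Lemma 1 (Density bound).** *For all $t>0$, $S\subset\{1,\dots,d\}$ and measurable $h\ge0$,*
$$\mathbb E_z\big[W_t^{-1}h(Z_t);\,S_t=S\big]\le2^{-|S|}e^{U(x)}\sum_{\xi\in\{-1,1\}^d}\int_{Q_S(t)}h(y,\xi)e^{-U(y)}\,dy_S.$$

*Proof.* A path on $[0,t]$ is determined by the finite sets $T_i\subset(0,t)$ of switching times of its components. Let $\mathsf m$ be the measure on finite subsets of $(0,t)$ that gives mass one to $\emptyset$ and is Lebesgue measure on increasing $n$-tuples.

By (3), $\sum_i(\lambda_i-\lambda_i^*)(Z_s)$ is the derivative of $U(X_s)$. Hence the density of $(T_1,\dots,T_d)$ with respect to $\mathsf m^{\otimes d}$ is
$$e^{-\int_0^t\sum_i\lambda_i(Z_s)ds}\prod_i\prod_{s\in T_i}\lambda_i(Z_{s-})
=e^{U(x)-U(X_t)}\,e^{-\int_0^t\sum_i\lambda^*_i(Z_s)ds}\prod_i\prod_{s\in T_i}\lambda_i^*(Z_s). \tag{4}$$

For $i\in S$ put $T_i'=T_i\setminus\{\sigma_i\}$. Division by $W_t$ removes from (4) the factors belonging to the times $\sigma_i$. For fixed $T'=(T_i')_{i\in S}$, the final velocity $\xi$ is fixed, and the final coordinate $y_i$ is an affine function of $\sigma_i$ with slope $2\theta_i$. We change variables from $(\sigma_i)_{i\in S}$ to $y_S$, which gives the factor $2^{-|S|}$. It remains to show that, for each $(y,\xi)$,
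$$\int e^{-\int_0^t\sum_i\lambda_i^*(Z_s)ds}\prod_{i\in S}\prod_{s\in T_i'}\lambda_i^*(Z_s)\ \mathsf m^{\otimes S}(dT')\le1. \tag{5}$$
The integral runs over those $T'$ for which some choice of first switching times, necessarily unique, gives a path from $z$ to $(y,\xi)$.

Consider an auxiliary process that starts from $(y,\xi)$ at time $t$ and runs backwards in time. Components outside $S$ never switch. Component $i\in S$ switches spontaneously at rate $\lambda_i^*$ until the first time $s$ at which its position equals $x_i+s\theta_i$. From then on its velocity is fixed at $\theta_i$.

Along any path counted in (5), we have $\theta_i(X_s^i-x_i)<s$ for $s>\sigma_i$, with equality at $s=\sigma_i$. So this path is the trajectory of the auxiliary process whose spontaneous switching times are $T'$. The probability density of these times is
$$e^{-\sum_{i\in S}\int_{\sigma_i}^t\lambda_i^*(Z_s)ds}\prod_{i\in S}\prod_{s\in T_i'}\lambda_i^*(Z_s).$$
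This is at least the integrand in (5), and its total mass is at most one. ∎

**Remark 3 (Time reversal).** Multiply (4) by $e^{-U(x)}dx$, and note that $x\mapsto X_t$ is a translation when the switching times are fixed. This gives the familiar fact that, under $\mathbb P_\pi$, the process $(X_{t-s},-\Theta_{(t-s)-})_{0\le s\le t}$ is a stationary zigzag process for $U$, with excess rates $\gamma_i(x,-\theta)$.

### 2.2. Non-evanescence

**Proposition 1.** *Under Growth Condition A, $\mathbb P_z(|X_t|\to\infty)=0$ for every $z$.*

*Proof.* Let $|S|\le d-2$. On $Q_S(t)$ we have $|y|\ge t-|x|$. For $t\geq1$, Lemma 1 therefore gives
$$\mathbb E_z[W_t^{-1};S_t=S]\le Ce^{U(x)}\,t^{d-2}\sup_{|y|\ge t-|x|}e^{-U(y)},$$
which tends to zero as $t\to\infty$.

On the event that $S$ is exactly the set of components that ever switch, $W_t^{-1}\mathbf 1_{S_t=S}$ is eventually a positive constant. By Fatou's lemma this event is null. So almost surely at least $d-1$ components switch, and (F2) applies. ∎

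### 2.3. From equilibrium to an arbitrary starting point

**Lemma 2.** *Suppose $\lambda_i\le Ce^{\mu U}$ for all $i$, with $\mu\in(0,1)$. There are constants $p,C$ such that, for all $z=(x,\theta)$, $t>0$, $a\ge1$ and measurable $h:E\to[0,1]$,*
$$\mathbb E_zh(Z_t)\le Ce^{U(x)}(1+t)^d\Big[a^{-1}+a^p\Big(\pi(h)+\sup_{|y-x|\ge t}e^{-U(y)}\Big)\Big].$$

*Proof.* Let $\delta=1/\mu-1$, so that $\lambda_i^{1+\delta}e^{-U}\le C$. Define
$$A_0=1,\qquad\Lambda_k=(aA_k)^{1/\delta},\qquad A_{k+1}=A_k\Lambda_k.$$
The sequence $A_k$ is nondecreasing, and $A_d=a^p$ for some $p=p(d,\mu)$.

Suppose $W_t>A_d$. Then for some $k<d$ and $s\le t$, a new component switches at time $s$ at a rate exceeding $\Lambda_k$, while $|S_{s-}|=k$ and $W_{s-}\le A_k$. By the compensation formula and Lemma 1, the probability of this event for a given $k$ is at most
$$A_k\Lambda_k^{-\delta}\int_0^t\mathbb E_z\Big[W_s^{-1}\sum_i\lambda_i(Z_s)^{1+\delta};\,|S_s|=k\Big]ds\le Ca^{-1}e^{U(x)}(1+t)^d.$$

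Now write $\mathbb E_zh(Z_t)\le\mathbb P_z(W_t>a^p)+a^p\,\mathbb E_z[W_t^{-1}h(Z_t)]$ and apply Lemma 1 to the last expectation. The set $S=\{1,\dots,d\}$ contributes at most $Ce^{U(x)}\pi(h)$. For every other $S$, we have $|y-x|\ge t$ on $Q_S(t)$. ∎

### 2.4. An energy estimate

Let $b:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\sum_i|b_i|\le1/2$. Let $a_i:E\to\mathbb R$ be measurable, locally bounded and independent of $\theta_i$. With the convention $0/0=0$, define
$$\Psi=b\cdot\nabla U-\sum_{i,j}\theta_i\theta_j\partial_jb_i+\sum_i\theta_i(a_i-b_ir_i)-\sum_i\frac{a_i^2}{r_i}. \tag{6}$$

**Lemma 3.** *Let $1\le\alpha\le2$, and suppose $\Psi\ge c\langle x\rangle^{\alpha-2}$ outside a ball. If $\alpha<2$, suppose also that $U\ge c|x|^\alpha-C$. Then there is a closed ball $K$ such that*
$$\mathbb P_\pi(X_s\notin K\text{ for all }s\le t)\le C\exp(-ct^{\alpha/2}).$$

*Proof.* Redefine $a_i=0$ inside the ball, so that $\Psi$ is bounded there. Choose a continuous, compactly supported $q\ge0$ on $\mathbb R^d$ with $\Psi+q\ge c\langle x\rangle^{\alpha-2}$ everywhere. Let $K$ contain its support.

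For a continuous, compactly supported $f_0:E\to[0,1]$, put
$$f_t(z)=\mathbb E_z\Big[f_0(Z_t)e^{-\int_0^tq(X_s)ds}\Big],\qquad w=1-\theta\cdot b\in[\tfrac12,\tfrac32],\qquad N(t)=\pi(wf_t^2).$$
The supports of $f_t$ stay bounded on bounded time intervals. Decomposing at the first switch shows that $t\mapsto f_t(x-t\theta,\theta)$ is locally Lipschitz. Its derivative is $\sum_i\lambda_i\Delta_if_t-qf_t$, evaluated at $(x-t\theta,\theta)$.

Substitute $x\mapsto x-t\theta$ in the integral defining $N(t)$ and differentiate. Using $2f\Delta_if=\Delta_i(f^2)-(\Delta_if)^2$ and (3), we obtain, for almost every $t$ and with $f=f_t$,
$$N'=\pi(f^2L^*w)-\sum_i\pi\big(w\lambda_i(\Delta_if)^2\big)-2\pi(qwf^2). \tag{7}$$
Here
$$L^*w=-\theta\cdot\nabla w+\sum_i\lambda_i^*\Delta_iw=\sum_{i,j}\theta_i\theta_j\partial_jb_i+\sum_i\theta_ib_ir_i-b\cdot\nabla U.$$
By (6), this equals $-\Psi+\sum_i(\theta_ia_i-a_i^2/r_i)$.

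The measure $\pi$ and the functions $a_i$ and $|\Delta_if|$ are invariant under $F_i$. It follows that $\pi(w\lambda_i(\Delta_if)^2)\ge\frac14\pi(r_i(\Delta_if)^2)$, and that
$$\pi(\theta_ia_if^2)=-\tfrac12\pi\big(\theta_ia_i\Delta_i(f^2)\big)\le\pi\big(|a_i|\,|\Delta_if|\,f\big)\le\tfrac14\pi\big(r_i(\Delta_if)^2\big)+\pi\big(f^2a_i^2/r_i\big).$$
Inserting these bounds in (7) gives
$$N'\le-\pi\big((\Psi+q)f^2\big)\le-c\,\pi\big(\langle x\rangle^{\alpha-2}f^2\big).$$

If $\alpha=2$, then $N$ decays exponentially. If $\alpha<2$, we use $f\le1$ to get, for every $R\ge1$,
$$N'\le-cR^{\alpha-2}\big(\tfrac23N-\pi(\langle x\rangle>R)\big),\qquad\text{hence}\qquad N(t)\le Ce^{-ctR^{\alpha-2}}+Ce^{-cR^\alpha}.$$
For $t\geq1$ take $R=\sqrt t$.

In both cases $\pi(f_t)\le\sqrt{2N(t)}\le C\exp(-ct^{\alpha/2})$, uniformly in $f_0$. Let $f_0\uparrow1$ to conclude. ∎

**Proposition 2 (A criterion for convergence).** *Assume the hypotheses of Lemmas 2 and 3, and suppose $U\ge c|x|-C$. Then $\mathrm{TV}_z(t)\le M(z)\exp(-ct^{\alpha/2})$ for all $z$ and $t$, with $M$ finite.*

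*Proof.* Let $K$ be given by Lemma 3, and put $h_t(z)=\mathbb P_z(X_s\notin K\text{ for all }s\le t)$. For $t\ge1$, the Markov property gives $\mathbb P_z(\tau_K>2t)\le\mathbb E_zh_t(Z_t)$.

Apply Lemma 2 with $a=\exp(\varepsilon t^{\alpha/2})$ and $\varepsilon$ small. The supremum in that lemma is at most $Ce^{c|x|-ct}$. We obtain
$$\mathbb P_z(\tau_K>2t)\le M_0(x)\exp(-c't^{\alpha/2}),$$
with $M_0$ locally bounded. By Proposition 1 all the conclusions of (F1) hold, so (F3) applies. ∎

## 3. Escape and slow convergence

### 3.1. The rising floor

Let $d\ge3$. For $r\ge e$ put $\psi(r)=\ln r-(\ln r)^{2/3}$, so that $\psi\geq0$ and $0<\psi'(r)\le1/r$. Fix $r_0$ with $\psi(r_0)>1$, and define
$$\ell(s)=\exp\psi\Big(\sqrt{s^2+r_0^2}\Big),\qquad\omega(s,y)=\psi\Big(\sqrt{y^2+\ell(s)^2}\Big).$$
Let $\zeta\ge0$ be smooth, vanish on $(-\infty,0]$, and satisfy $\zeta(r)\ge r-1$. With $s=(x_{d-1}+x_d)/2$ and $v=x_{d-1}-x_d$, set
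$$U(x)=\sum_{i\le d-2}\omega(s,x_i)+\Xi(x),\qquad\Xi(x)=e^{s^2}\Big(v^2+\sum_{i\le d-2}\zeta(x_i^2-s^2)\Big). \tag{8}$$

**Proposition 3.** *The potential (8) has the properties stated in Theorem 1(b).*

*Proof.* *The potential.* It is smooth and has a nondegenerate minimum at the origin. For fixed $s$, the integral of $e^{-\Xi}$ over the other variables is at most $Ce^{-s^2/2}(1+|s|)^{d-2}$. Hence $e^{-U}$ is integrable.

Fix a large constant $C_0$. If $|x|\ge C_0(1+|s|)$, then $\Xi\ge c|x|^2$. Otherwise, for large $|x|$,
$$\omega(s,x_i)\ge\psi(\ell(s))\ge\ln|x|-C(\ln|x|)^{2/3}.$$
So $U$ is regular and has the stated growth.

*Reduction to one dimension.* Start with $x_i=0$ for $i\le d-2$, with $x_{d-1}=x_d=s_0>0$, and with all velocities equal to $+1$. Until one of the last two components switches, we have $v=0$, $s=s_0+t$ and $|X_t^i|\le s$ for $i\leq d-2$. At such points $\nabla\Xi=0$.

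Use $s$ as the time variable. The first $d-2$ coordinates then evolve as independent copies of a unit-speed process $Y_s$, which reverses direction at rate $(\dot Y_s\,\partial_y\omega(s,Y_s))_+$. The last two components switch at total rate $\sum_{i\le d-2}\partial_s\omega(s,x_i)\ge0$. By Jensen's inequality, the probability that neither ever switches is at least
$$e^{-(d-2)I(s_0)},\qquad\text{where }I(s_0)=\mathbb E\int_{s_0}^\infty\partial_s\omega(s,Y_s)\,ds.$$
On that event $|X_t|\to\infty$. It remains to show that $I(s_0)\to0$ as $s_0\to\infty$.

*A dyadic estimate.* Let $T\ge s_0$ and write $\ell_T=\ell(T)$. Since $0\le\ell'(s)/\ell(s)\le1/s$, we have $\ell(s)\leq2\ell_T$ on $[T,2T]$. On this interval,
$$0\le\partial_s\omega(s,y)\le\frac1T\,\frac{4\ell_T^2}{y^2+4\ell_T^2}.$$
Each straight piece of the path in $[T,2T]$ therefore contributes at most $C\ell_T/T$ to the integral.

The process $Y$ switches only while moving away from zero, so it crosses zero between consecutive switches. Because $\partial_s\omega\ge0$, the switching rate integrated along an outward piece is at most the increase of $\omega$ along that piece. Thus, after a crossing of zero in $[T,2T]$, the conditional probability of no further switch before $2T$ is at least
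$$e^{\omega(T,0)-\omega(2T,T)}\ge c\,e^{\psi(\ell_T)-\psi(T)}.$$
The expected number of straight pieces is therefore at most $Ce^{\psi(T)-\psi(\ell_T)}$, and
$$\mathbb E\int_T^{2T}\partial_s\omega(s,Y_s)\,ds\le C\exp\big((\ln\ell_T)^{2/3}-(\ln T)^{2/3}\big)\le C\exp\big(-\tfrac23(\ln T)^{1/3}\big).$$
The last step uses $\ln\ell_T=\ln T-(\ln T)^{2/3}+o(1)$ and the concavity of $r\mapsto r^{2/3}$. Summing over $T=2^ns_0$, $n\ge0$, gives $I(s_0)\to0$. ∎

### 3.2. Bottlenecks

The other two examples use the standard bottleneck argument in the following form.

**Lemma 4.** *Let $D_n\subset D_n^+\subset\mathbb R^d$ be Borel sets of positive measure, with each point lying in only finitely many $D_n^+$. Suppose*
$$\sum_n\frac{\mathbb P_\pi(X_0\notin D_n^+,\ X_{t_n}\in D_n)}{\pi(D_n)}<\infty.$$
*Then for $\pi$-almost every $z$ we have $\mathrm{TV}_z(t_n)\ge\pi(D_n)/2$ for all large $n$.*

*Proof.* The series $\sum_n\mathbf 1_{x\notin D_n^+}\,\mathbb P_z(X_{t_n}\in D_n)/\pi(D_n)$ is $\pi$-integrable in $z=(x,\theta)$. So its terms tend to zero almost everywhere. ∎

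For a convex body $D$ put $\Phi(D)=\sqrt d\int_{\partial D}\overline\pi$. Then
$$\mathbb P_\pi(X_0\notin D,\ X_s\in D\text{ for some }s\le t)\le t\,\Phi(D). \tag{9}$$
Indeed, on this event the function $s\mapsto(1-\operatorname{dist}(X_s,D)/\varepsilon)_+$ has variation at least one for small $\varepsilon$. Since the speed is $\sqrt d$, its expected variation is at most $t\sqrt d\,\varepsilon^{-1}\pi(0<\operatorname{dist}(\cdot,D)<\varepsilon)$. Letting $\varepsilon\to0$ gives (9).

### 3.3. The funnel

Fix $\beta\in(0,1)$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function, equal to one on $[-\frac1{16},\frac1{16}]$ and supported in $[-\frac18,\frac18]$. For $0<\eta\le\frac1{100}$ put
$$\tilde k(r)=(\eta^2+r^2)^{-1/2},\qquad k=\chi\tilde k,\qquad P(r)=\int_r^\infty k.$$
Uniformly in $\eta$, we have $0\le\tilde k-k\le16$ and $|k'|\le C(k^2+1)$, and
$$P(r)=\ln(1/\eta)-\operatorname{arsinh}(r/\eta)+O(1)\quad\text{for }|r|\le1. \tag{10}$$

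In this subsection write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, $\rho=|y|$, $R=\sqrt{\eta^2+|x|^2}$ and $R_0=\sqrt{\eta^2+s^2}$. Define
$$G(x)=R-2s+s^2,\qquad G_0(s)=R_0-2s+s^2\le G(x).$$
Direct computation gives
$$G_0(0)=\eta,\qquad G_0'\le-\tfrac12\ \text{ on }(-\infty,\tfrac14],\qquad G_0\le-\tfrac16\ \text{ on }[\tfrac14,\tfrac34]. \tag{11}$$
The set $\{G\le\frac18\}$ lies in $\{|x|\le\frac98,\ s\ge-\frac1{24}\}$.

Our building block is a step with a teardrop-shaped pit behind it:
$$V_\eta(x)=(1+\beta)\Sigma(s)-P(G(x)),\qquad\Sigma(s)=P\big(G_0(\min(s,\tfrac12))\big).$$
By (11), $\Sigma$ is smooth, with $\Sigma'=k(G_0)|G_0'|$ for $s\le\frac14$ and $\Sigma=P(-1)$ for $s\ge\frac14$. Hence $V_\eta$ is smooth and $0\le V_\eta\le C\ln(1/\eta)$. It vanishes for $s\le-1$ and is constant for $s\ge2$.

**Lemma 5 (Derivatives).** *Put $J=\Sigma'(s)+k(G(x))$. There are constants $c,C$ and $m\geq1$, depending only on $\beta$, such that*
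$$|\nabla V_\eta|\le CJ,\qquad\|\operatorname{Hess}V_\eta\|\le C(J^2+1),\qquad\partial_sV_\eta+m\,\partial_\rho V_\eta\ge cJ-C.$$

*Proof.* On $\{G\le\frac18\}$ we have $|\nabla G|\le C$ and $|G|\le CR$. The latter gives
$$\|\operatorname{Hess}G\|\le R^{-1}+2\le C\tilde k(G)+2.$$
The chain rule now yields the first two bounds for the term $P(G)$. The same computation on the axis $y=0$ treats $\Sigma$, since $k(G_0)\le2\Sigma'$ for $s\le\frac14$.

For the third bound, note that
$$\partial_sV_\eta=(1+\beta)\Sigma'+k(G)\,\partial_sG,\qquad\partial_\rho V_\eta=k(G)\frac\rho R,\qquad\partial_sG=\frac sR-2+2s.$$
We may assume $k(G)>0$, so that $|G|\le\frac18$, $R\le2$ and $\partial_sG\ge-4$. Choose $\varepsilon\le\frac1{10}$ with $(1+2\varepsilon^2)/(1-8\varepsilon^2)\le1+\beta/2$, and let $m=5/\varepsilon$.

If $\rho\ge\varepsilon R$, then $\partial_sV_\eta+m\partial_\rho V_\eta\ge J$. Suppose instead that $\rho<\varepsilon R$. Then
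$$0\le G-G_0=R-R_0\le\varepsilon^2R.$$
In particular $G_0>-\frac16$, so $s\notin[\frac14,\frac34]$. If $s>\frac34$, then $s/R\ge\frac34$ and $\partial_sG\ge\frac14$, which suffices.

Finally, let $s<\frac14$. By (11), $|s|\le2|G_0|+2\eta$, so $R\le2R_0\le8/\tilde k(G_0)$. Since $1/\tilde k$ is $1$-Lipschitz, it follows that
$$\tilde k(G)\le\tilde k(G_0)/(1-8\varepsilon^2).$$
Also $|\partial_sG-G_0'|\le(R-R_0)/R\le2\varepsilon^2|G_0'|$. Together these give
$$k(G)|\partial_sG|\le(1+\beta/2)\Sigma'+C,\qquad k(G)\le4\Sigma'+C.$$
Therefore $\partial_sV_\eta\ge\frac\beta2\Sigma'-C\ge\frac\beta{10}J-C$. ∎

**Lemma 6 (Mass and flux).** *Let $B=\frac3{10}(d-1)$ and $D=\{0\le s\le2,\ \rho\le4s\}$. With constants independent of $\eta$,*
$$\int_De^{-BV_\eta}\ge c\,\eta^{2B\beta},\qquad\int_{\partial D}e^{-BV_\eta}\le C\eta^{2B(1+\beta)}.$$

*Proof.* On the ball of radius $\frac1{100}$ about $(\frac12,0)$ we have $G\le-\frac18$. There $V_\eta=\beta P(-1)=2\beta\ln(1/\eta)+O(1)$, which gives the first bound.

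On $\partial D$ we have $G\ge s$, so $P(G)\le\ln(2/s)$. For $0<s\le\frac14$, (11) gives $G_0\le\eta-s/2$. By (10), it follows that $\Sigma(s)\ge2\ln(1/\eta)+\ln s-C$. This extends to $s\le2$ because $\Sigma$ is nondecreasing. Thus, on $\partial D$,
$$e^{-BV_\eta}\le C\eta^{2B(1+\beta)}s^{-B(2+\beta)}.$$
The lateral surface measure is a multiple of $s^{d-2}ds$, and $B(2+\beta)<d-1$. So the last factor is integrable over $\partial D$. ∎

Let $c_n=2^n$ and $\eta_n=\exp(-e^{c_n})$, and let $e_1$ be the first coordinate vector. For a large integer $n_0$, set
$$U(x)=|x|^2+B\sum_{n\ge n_0}V_{\eta_n}(x-c_ne_1). \tag{12}$$

**Proposition 4.** *With $\beta=\min(\nu,1)/2$, the potential (12) has the properties stated in Theorem 2(b).*

*Proof.* *The potential.* The sum is locally finite and $U\ge|x|^2$. Outside the disjoint slabs $c_n-1\le x_1\le c_n+2$, the function $U-|x|^2$ is locally constant. In a slab, for $n_0$ large, Lemma 5 gives
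$$(1+m)|\nabla U|\ge2|x|+cBJ-CB\ge|x|+cBJ,\qquad\|\operatorname{Hess}U\|\le2+CB(J^2+1).$$
So the origin is the only critical point and $|\nabla U|\to\infty$. Moreover $\kappa(U)\le C/B$, with $C$ depending only on $\beta$.

*The rate.* Let $D_n=D+c_ne_1$. On $D_n$, the terms of (12) other than the $n$th block add up to $o(\ln(1/\eta_n))$. By Lemma 6,
$$\pi(D_n)\ge\eta_n^{2B\beta+o(1)},\qquad t_n:=\frac{\pi(D_n)}{n^2\,\Phi(D_n)}\ge\eta_n^{-2B+o(1)}.$$
Hence $t_n\to\infty$ and $\pi(D_n)\ge t_n^{-\beta-o(1)}$. By (9), Lemma 4 applies with $D_n^+=D_n$. As $\beta<\nu$, we get $t_n^\nu\,\mathrm{TV}_z(t_n)\to\infty$ for almost every $z$.

*The central limit theorem.* Put $A_Tg=T^{-1/2}\int_0^T(g(X_s)-\pi(g))\,ds$. Each $A_T$ is a continuous linear map from $C_b(\mathbb R^d)$ to $L^0(\mathbb P_\pi)$. Suppose $(A_Tg)_{T\ge1}$ were tight for every $g$. By the Banach–Steinhaus theorem [13, Theorem 2.6], it would then be tight uniformly over $\|g\|_\infty\le1$.

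Choose a continuous $g_n$ with $0\le g_n\le\mathbf 1_{D_n}$ and $\pi(g_n)\ge\pi(D_n)/2$, and let $T_n=t_n/\pi(D_n)$. By (9), the stationary process visits $D_n$ before $T_n$ with probability at most $\pi(D_n)+n^{-2}$, which tends to zero. If it does not visit $D_n$, then
$$|A_{T_n}g_n|\ge\tfrac12\sqrt{t_n\pi(D_n)}.$$
The right-hand side tends to infinity because $\beta<1$. This contradicts uniform tightness. ∎

**Remark 4.** For $d\ge3$, exponential ergodicity can still fail with $\kappa(U)\leq C/(d-1)$ if we also require $|\nabla U|=o(U)$. In (12), take $\eta_n=1/c_n$. Replace $|x|^2$ by a smooth radial function with a nondegenerate minimum and with radial derivative $\ln\ln|x|$ at infinity. The proof above still gives $|\nabla U|\to\infty$ and the bound on $\kappa(U)$, and now $|\nabla U|\le C|x|=o(U)$. Lemma 6 gives $t_n\ge c_n^{2B-o(1)}$ and $\pi(D_n)\ge\exp(-c_n^{1+o(1)})$. Since $2B\ge6/5$, Lemma 4 yields $\mathrm{TV}_z(t_n)\ge e^{-o(t_n)}$ for almost every $z$.

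### 3.4. The sharpening valley

Fix $1<\alpha<2$ and $0<\varepsilon<\frac16$. Put
$$u=x_1-x_2,\quad v=x_1+x_2,\qquad R_n=8^n,\quad K_n=R_n^{\alpha-\varepsilon},\quad g_n=R_n^{\alpha-1}.$$
Consider the convex functions
$$m_n(u,v)=\big(K_n|v|+g_n(u-R_n)\big)_+=R_n^\alpha\big(R_n^{-\varepsilon}|v|+u/R_n-1\big)_+.$$
Let $\tilde m_n$ be the convolution of $m_n$ with a smooth even probability density supported in the disc of radius $\delta_n=\exp(-e^{R_n})$. By Jensen's inequality, $\tilde m_n\ge m_n$. Define
$$U(x)=\sum_{i=1}^d\langle x_i\rangle^\alpha+\sum_{n\ge1}\tilde m_n(u,v). \tag{13}$$
The second sum is locally finite. So $U$ is smooth, its Hessian is positive definite, and $U\ge c\langle x\rangle^\alpha$. By convexity, $|\nabla U|\to\infty$.

**Lemma 7.** *The potential (13) satisfies $|\nabla U|\le CU^{1-\varepsilon/\alpha}$.*

*Proof.* Let $N$ be the largest index with $(u,v)\in\operatorname{supp}\tilde m_N$. Then $|\nabla U|\le C(\langle x\rangle^{\alpha-1}+K_N)$, where the last term is omitted if no such index exists. It suffices to show that $U\ge cR_N^\alpha$ when $N$ is large.

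Choose $c_0>0$ with $8^\varepsilon(1-2c_0)-8c_0-1\ge c_0$. If $|u|\ge c_0R_N$, the first sum in (13) gives the bound. Otherwise $R_N^{-\varepsilon}|v|\ge1-c_0-2\delta_N\ge1-2c_0$, and so $m_{N-1}\ge c_0R_{N-1}^\alpha$. ∎

**Proposition 5.** *For the potential (13), any bounded excess rates and $\pi$-almost every $z$,*
$$\mathrm{TV}_z(t)\ge\exp\big(-Ct^{\alpha/(2-4\varepsilon)}\big)\quad\text{for all large }t.$$

*Proof.* Take $n$ large. Put $\ell_n=R_n^{1-2\varepsilon}$, $t_n=R_n^{2-4\varepsilon}$ and $K=\sum_{j\le n}K_j$, so that $K_n\le K\le CK_n$. Define
$$D_n=\{|u-3R_n|\le1,\ |v|\le1/K\},\qquad D_n^+=\{|u-3R_n|\le\ell_n,\ |v|\le2\}.$$
Let $H_n$ be the part of $D_n^+$ where $|v|\le e^{-K_n}$ or $|v|\ge1$.

*The shape of the valley.* Within distance one of $D_n^+$ in the $(u,v)$-plane, $m_j=0$ for $j>n$ and $m_j=K_j|v|+g_j(u-R_j)$ for $j\le n$. Moreover $\delta_j\le e^{-K_n}$ for $j\ge\sqrt n$, while $\sum_{j<\sqrt n}K_j\le g_n$. Hence, for $i=1,2$,
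$$|\partial_iU|\le CK\ \text{ on }D_n^+,\qquad\partial_iU=K\operatorname{sign}(v)+O(g_n)\ \text{ on }D_n^+\setminus H_n. \tag{14}$$
On $D_n^+$, the part of $U$ that depends on $(x_1,x_2)$ equals $K|v|+O(g_n\ell_n)$ plus a constant of order $R_n^\alpha$. Since $g_n\ell_n=o(K_n)$, this gives
$$\pi(D_n)\ge\exp(-CR_n^\alpha),\qquad\pi(H_n)\le e^{-K_n/2}\,\pi(D_n). \tag{15}$$

*Motion along the valley.* Start the process from $\pi$ conditioned on $D_n$, and let $\tau$ be the first time it hits $\partial D_n^+$. By (15) and the invariance of $\pi$, its expected time in $H_n$ before $t_n$ is at most $t_ne^{-K_n/2}$.

Put $\varphi=u+(\theta_1-\theta_2)/K$. By (3), $L\theta_i=-\theta_ir_i-\partial_iU$, so
$$L\varphi=\theta_1\Big(1-\frac{r_1}K\Big)-\theta_2\Big(1-\frac{r_2}K\Big)-\frac{\partial_1U-\partial_2U}K.$$
By (14), $|L\varphi|\le Cg_n/K+C\mathbf 1_{H_n}$ on $D_n^+$.

Before $\tau$, the process $\varphi(Z_t)$ makes jumps of size $2/K$ at rate at most $CK$. Its martingale part, stopped at $t_n\wedge\tau$, thus has variance at most $Ct_n/K$. Therefore
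$$\mathbb E\,|\varphi(Z_{t_n\wedge\tau})-\varphi(Z_0)|\le C\Big(\frac{t_ng_n}K+t_ne^{-K_n/2}+\sqrt{\frac{t_n}K}\Big)\le CR_n^{1-3\varepsilon}.$$

If $\tau\le t_n$, then either $\varphi$ has changed by at least $\ell_n/2$, or $|v|$ has reached $2$. In the second case the process has spent time at least $\frac12$ in $H_n$. Markov's inequality gives $\mathbb P(\tau\le t_n)\le CR_n^{-\varepsilon}$.

*Conclusion.* This estimate holds for all bounded excess rates, so it also holds for the reversed process of Remark 3. Thus
$$\mathbb P_\pi(X_0\notin D_n^+,\ X_{t_n}\in D_n)\le CR_n^{-\varepsilon}\pi(D_n).$$
By Lemma 4 and (15), for almost every $z$ we have $\mathrm{TV}_z(t_n)\ge\exp(-CR_n^\alpha)$ for all large $n$. The claim follows because $\mathrm{TV}_z$ is nonincreasing and $t_{n+1}/t_n$ is constant. ∎

### 3.5. Proofs of the main results

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and (F1). Part (b) is Proposition 3. ∎

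*Proof of Theorem 2.* Part (b) is Proposition 4. For part (a), we check the hypotheses of Proposition 2 with $\alpha=2$.

Choose $\kappa$ with $\kappa(U)<\kappa<1/(d-1)$. Outside some ball, $|\nabla U|\ge c$ and $\|\operatorname{Hess}U\|\le\kappa|\nabla U|^2$. There the flow $\dot x=-\nabla U/|\nabla U|^2$ has bounded speed and decreases $U$ at unit rate. So it reaches the ball within time $U(x)-\min U$. Along the flow, $\ln|\nabla U|$ changes at rate at most $\kappa$. Hence
$$U\ge c|x|-C,\qquad|\nabla U|\le Ce^{\kappa U}.$$
Since $\kappa<1$ and the excess rates are moderate, the hypothesis of Lemma 2 holds.

Choose $\delta>0$ with $(d-1)\kappa+2\delta\sqrt d<1$. Let $\phi:\mathbb R\to\mathbb R$ be smooth and vanish on $[-\delta,\delta]$, with $0\le\phi'\le1$ and $|\phi(r)-r|\le2\delta$. Outside a large ball put $\mathbf n=\nabla U/|\nabla U|$, and for small $\varepsilon>0$ set
$$b_i=\varepsilon\phi(\mathbf n_i),\qquad a_i=b_ir_i+\sum_{j\ne i}\theta_j\partial_jb_i.$$
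Inside the ball, extend $b$ using a cutoff and take $a_i=0$. Outside the ball, (6) becomes
$$\Psi=b\cdot\nabla U-\operatorname{div}b-\sum_i a_i^2/r_i.$$

The first term is at least $\varepsilon(1-2\delta\sqrt d)|\nabla U|$.

For the second term, the Jacobian matrix of $b$ is
$$\varepsilon\,\operatorname{diag}(\phi'(\mathbf n_i))\,(I-\mathbf n\mathbf n^\top)\,\frac{\operatorname{Hess}U}{|\nabla U|}.$$
It has rank at most $d-1$ and norm at most $\varepsilon\kappa|\nabla U|$. So $\operatorname{div}b\le\varepsilon(d-1)\kappa|\nabla U|$.

For the third term, we have $|a_i|\le C\varepsilon|\nabla U|$. Moreover $a_i=0$ unless $|\mathbf n_i|>\delta$, and in that case $r_i\ge\delta|\nabla U|$. This is what makes refreshment unnecessary.

Altogether,
$$\Psi\ge\varepsilon\big(1-2\delta\sqrt d-(d-1)\kappa-C\varepsilon/\delta\big)|\nabla U|.$$
For small $\varepsilon$, this is bounded below by a positive constant outside the ball. Proposition 2 applies. ∎

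*Proof of Theorem 3.* For part (a), the hypothesis of Lemma 2 follows from Growth Condition C($\alpha$) and the bound on the excess rates.

Convexity gives $U(y)\ge U(x)+\nabla U(x)\cdot(y-x)$. Taking for $y$ a unit vector in the direction of $\nabla U(x)$, we get
$$x\cdot\nabla U(x)\ge U(x)+|\nabla U(x)|-C.$$
In (6), choose $b=\varepsilon x/\langle x\rangle^2$ and $a_i=b_ir_i$. Then
$$\Psi\ge\varepsilon\langle x\rangle^{-2}\big(U+|\nabla U|-C-C\varepsilon(1+|\nabla U|)\big).$$
For small $\varepsilon$, this is at least $c\langle x\rangle^{\alpha-2}$ outside a ball. Proposition 2 applies.

For part (b), if $\alpha=1$, first increase it slightly while keeping $\alpha/2<\nu$. Choose $\varepsilon\in(0,\frac16)$ with $\alpha/(2-4\varepsilon)<\nu$. By Lemma 7 and Proposition 5, the potential (13) has the required properties. ∎
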